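# Dimension-Free Confidence Sets for Linear Functionals under Arbitrary Adaptive Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential experiments need confidence sets that remain valid when queries depend on earlier responses. For a $p$-dimensional linear functional of an RKHS element, Mutný and Krause (2022) state such a set with radius of order $\sqrt{p\log t}$. We show that no estimator attains this radius with their information matrix, and we determine which matrices can replace it. The candidates are fixed-design information matrices of models whose nuisance parameter drifts according to a kernel $M$ on the time axis. For every adaptive design, an explicit estimator attains such a matrix with radius $O(\sqrt{p\log t})+\rho(M)$, where $\rho(M)$ is the largest $M$-norm of a step function. The term $\rho(M)$ is necessary, including its leading constant. Consequently, adaptivity costs no more than a drift of bounded 2-variation, up to a logarithm, and the exponent 2 cannot be lowered. The resulting sets can be polynomially smaller than those based on the information gain.

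## 1 Introduction

An experiment is often run to learn a few features of an unknown function, such as a gradient or an integral. One would like the error certificate to reflect these features rather than the size of the function space. We study this question for observations

$$y_i=\theta^\top\phi_i+\epsilon_i,\qquad \phi_i=\Phi(x_i),\qquad \|\theta\|\le 1, \tag{1}$$

where $\theta$ lies in a separable RKHS $\mathcal H$ and the noise is 1-sub-Gaussian. The target is $\psi=C\theta\in\mathbb R^p$ for a known operator with $CC^\top=I$.

This normalization loses nothing. Suppose the noise level is $\sigma$ and the prior bound is $\theta^\top\mathcal V_0\theta\le\lambda^{-1}$. With $S=(C\mathcal V_0^{-1}C^\top)^{-1}$, replace $(\theta,\Phi,y,C)$ by $(\sqrt\lambda\mathcal V_0^{1/2}\theta,\ \mathcal V_0^{-1/2}\Phi/(\sigma\sqrt\lambda),\ y/\sigma,\ S^{1/2}C\mathcal V_0^{-1/2})$.

**Sequential Experiment Design.** Queries are made in rounds of prescribed finite sizes, and $\tau(i)$ is the round of query $i$. The queries of a round may depend arbitrarily on earlier rounds. Formally, $\mathcal F_{i-1}$ contains the first $i-1$ responses and all queries through round $\tau(i)$, and $\mathbb E[e^{u\epsilon_i}\mid\mathcal F_{i-1}]\le e^{u^2/2}$ for all $u$. A design is *fully sequential* if each round has one query.

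A confidence set is *honest* if it is computed from the queries and responses alone, and covers $\psi$ with probability at least $1-\delta$ for every $\theta$ and every policy.

**Contributions.** **A)** We show that the adaptive confidence set of Mutný and Krause (2022, Theorem 3) is invalid (Proposition 1). **B)** We prove a set of the same form for every adaptive design, with a lower bound on its information matrix that holds for every query sequence (Theorem 2). **C)** We prove a matching converse for every time kernel (Theorem 3), and identify 2 as the critical variation exponent for fully sequential designs (Theorem 4). **D)** We bound the new information from below by the usual design objectives, and obtain polynomial gains over the best general-purpose sets (Sections 5 and 6).

## 2 Background and Related Work

**Information Matrices.** Split each feature into its projected part $z_i=C\phi_i$ and the remainder $j_i=\phi_i-C^\top z_i$. Let $X,Z,J$ stack $\phi_i^\top,z_i^\top,j_i^\top$ over the first $t$ rounds, and put $K=JJ^\top$. With the nuisance $\eta=\theta-C^\top\psi$,

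$$y=Z\psi+J\eta+\epsilon,\qquad \|\psi\|^2+\|\eta\|^2\le1.$$

For $V\succeq I$, write $\mathcal W(V)=(CV^{-1}C^\top)^{-1}$, so that

$$a^\top\mathcal W(V)a=\min\{v^\top Vv: Cv=a\}. \tag{2}$$

The information matrix of a fixed design is $W_t=\mathcal W(I+X^\top X)=I+Z^\top(I+K)^{-1}Z$.

**The Projected-Data Bound.** In our normalization, Theorem 3 of Mutný and Krause (2022) asserts that the ridge estimate satisfies, with probability $1-\delta$ and for all $t$,

$$\|\hat\psi_t-\psi\|_{\Omega_t}\le\sqrt{\log\det\Omega_t+2\log(1/\delta)}+1, \tag{3}$$

where $\Omega_t=I+Z^\top Z$.

**Proposition 1 (Counterexample).** *For $\delta<1/2$, no estimator satisfies (3) with $\Omega_t=I+Z^\top Z$, even for fixed designs in $\mathbb R^2$.*

*Proof.* Let $C=(1,0)$, $\phi_i=(1,1)$ and $\theta=\pm(1,-1)/\sqrt2$. Both parameters give $y=\epsilon$, so the interval must contain both $\pm1/\sqrt2$ with probability at least $1-2\delta$. But $\Omega_t=1+t$, so its length tends to zero. ∎

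The original proof bounds an $\Omega_t$-norm by a $W_t$-norm, although $W_t\preceq\Omega_t$. The UCB regret bound in that paper relies on (3), and we do not recover it.

**Confidence Sets.** The standard honest set projects the self-normalized ellipsoid for $\theta$ (Abbasi-Yadkori et al., 2011; Chowdhury and Gopalan, 2017). Its radius in the $W_t$-norm contains $\sqrt{\gamma_t}$, where $\gamma_t=\log\det(I+XX^\top)$ can grow polynomially. Tuning the ridge penalty reduces this loss without removing it (Whitehouse et al., 2023).

In the $W_t$-norm such a loss is unavoidable in the worst case (Khamaru et al., 2021; Lattimore, 2023; Hu and Simchi-Levi, 2026). The last paper asks for widths that adapt to the realized design. Our hard instances borrow the layout of these works: the nuisance features are fixed and the target coordinate is chosen adaptively.

**Inference after Adaptive Sampling.** Predictable weights come from online debiasing (Deshpande et al., 2018; Khamaru et al., 2021). Our estimator solves an adaptive linear estimating equation in the sense of Ying et al. (2023). Guarantees in this literature rest on conditions such as sufficient exploration, independent nuisance covariates (Lin et al., 2023), or directional stability (Shen et al., 2026). What is new here is the choice of weights, and a sharp comparison with a fixed-design benchmark that needs no condition on the policy.

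## 3 Estimation and Bias

### 3.1 Information under drift

Let the set of rounds be $\{1,\dots,n\}$ or $\mathbb N$. A *time kernel* is a positive semidefinite kernel $M$ on this set, with RKHS $\mathcal H_M$. For any matrix $A$ indexed by rounds, write $(K\circ A)_{ii'}=K_{ii'}A_{\tau(i)\tau(i')}$.

**Definition 1 (Drift information and step norm).** Let $\chi_k(s)=\mathbf 1\{s\ge k\}$, and set

$$W_t^M=I+Z^\top(I+K\circ M)^{-1}Z,\qquad \rho(M)=\sup_k\|\chi_k\|_{\mathcal H_M}.$$

The norm is infinite if $\chi_k\notin\mathcal H_M$. With $n$ rounds, $\chi_{n+1}=0$.

Products of space and time kernels are a standard model of drifting functions (Bogunovic et al., 2016). The ridge identity gives

$$a^\top W_t^Ma=\|a\|^2+\min_{F\in\mathcal H_M\otimes\ker C}\Big\{\sum_i\big(z_i^\top a-j_i^\top F(\tau(i))\big)^2+\|F\|^2\Big\}. \tag{4}$$

Thus $W_t^M$ is the fixed-design information of a model whose nuisance moves over time. The true parameter in (1) stays fixed, and the drift serves only as a benchmark.

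Three cases are familiar.

- $M=0$ gives the matrix $I+Z^\top Z$ of Proposition 1, and $\rho(M)=\infty$.
- $M\equiv1$ gives $W_t$. Here $\rho(M)=1$ for one round, and $\rho(M)=\infty$ for two or more.
- $M=nI$ treats $n$ batches separately, and $\rho(M)=1$.

### 3.2 Estimator

Suppose $\rho(M)<\infty$ and fix $\rho\ge\max\{1,\rho(M)\}$. Define lower triangular matrices indexed by rounds:

$$E_{ts}=\mathbf 1\{s\le t\},\qquad D_{ts}=\big(\rho^2-\langle\chi_{t+1},\chi_s\rangle_{\mathcal H_M}\big)E_{ts},\qquad L=ED^{-1}E. \tag{5}$$

They do not depend on the data. Since $D_{tt}\ge\frac12\|\chi_t-\chi_{t+1}\|^2>0$, the matrix $L$ exists and has positive diagonal. The weights and the estimate are

$$U=(I+K\circ L)^{-1}Z,\qquad G=\rho^2I+U^\top Z,\qquad \hat\psi_t=G^{-1}U^\top y. \tag{6}$$

The associated information matrix is

$$\Omega_t=G^\top N^{-1}G,\qquad N=\rho^2I+U^\top U+\rho^{-2}U^\top KU. \tag{7}$$

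In $N$, the term $U^\top U$ accounts for the variance and the other two terms for the bias.

The matrix $I+K\circ L$ is block lower triangular with positive definite diagonal blocks. Hence $U$ is computed by forward substitution, and the weight of a query is fixed before its response is seen. Only $z_i$ and kernel evaluations are needed, because $K_{ii'}=\phi_i^\top\phi_{i'}-z_i^\top z_{i'}$.

## 4 Adaptive Design and Confidence Sets

The proofs for this section are in Appendix A.

**Theorem 2 (Triangular estimate – Adaptive Design).** *Let $M$ be a time kernel and $\max\{1,\rho(M)\}\le\rho<\infty$. For every sequence of queries and every $t$, the matrix $G$ is invertible and*

$$W_t^M+(\rho^2-1)I\ \preceq\ \Omega_t\ \preceq\ \rho^2I+Z^\top Z. \tag{8}$$

*Under any adaptive design, with probability at least $1-\delta$, simultaneously for all $t$,*

$$\|\hat\psi_t-\psi\|_{\Omega_t}\le\beta_t+\rho,\qquad \beta_t=\sqrt{\log\det(\Omega_t/\rho^2)+2\log(1/\delta)}. \tag{9}$$

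For $\rho=1$, inequality (9) is exactly (3), with the new estimate and information matrix. By (8) and the AM–GM inequality,

$$\beta_t^2\le p\log\Big(1+\frac{\sum_i\|z_i\|^2}{p\rho^2}\Big)+2\log(1/\delta).$$

So the radius involves neither $\dim\mathcal H$ nor $\gamma_t$.

Two special cases connect the theorem to ridge regression. With one round and $M=\rho=1$, we have $L=1$, the estimate is the ridge estimate, and $\Omega_1=W_1$. If instead $\rho=1$ and every query has $z_i=0$ or $j_i=0$, then $U=Z$, and we obtain the original statement of Mutný and Krause.

The step norm in (9) cannot be avoided by any honest procedure.

**Theorem 3 (Step norm – Lower Bound).** *Let $M$ be any time kernel on $n$ rounds, let $2\le r<\rho(M)\le\infty$, and let $\delta<1/3$. For all large $d$, consider the linear kernel on $\mathbb R^{1+d}$ with $p=1$, Gaussian noise and $d$ queries per round. For every honest set $\mathcal C$, there are a parameter and a policy under which, with probability at least $1-3\delta$,*

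$$W_n^M\le r^4\qquad\text{and}\qquad \tfrac12\operatorname{diam}(\mathcal C)\sqrt{W_n^M}\ge r-1.$$

To compare the theorems, take $p=1$ and $\rho=\rho(M)<\infty$. The map $x\mapsto(\sqrt{\log x+2\log(1/\delta)}+\rho)/\sqrt x$ decreases on $[1,\infty)$. On the event of Theorem 3, our interval therefore has $W_n^M$-radius at most

$$\rho(M)+\sqrt{4\log\rho(M)+2\log(1/\delta)}.$$

The two bounds agree to leading order in $\rho(M)$. If $\rho(M)=\infty$, no radius logarithmic in $W_n^M$ is honest.

The hard policy varies with $\theta$. Our lower bounds thus concern procedures that, like (3), do not take the policy as an input.

## 5 Allocations, Geometry and Dimensions

We now consider fully sequential designs and choose $M$. The proofs are in Appendix B.

### 5.1 Dyadic kernels

Give each set $B$ in a family of intervals a weight $w_B$, and put $M(s,t)=\sum_{B\ni s,t}w_B$. If every suffix $\{s\ge k\}$ is a disjoint union of members with $\sum1/w_B\le\rho^2$, then $\rho(M)\le\rho$. We use the families familiar from continual counting (Dwork et al., 2010; Chan et al., 2011).

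**Known horizon $T$.** Let $b=1+\lceil\log_2T\rceil$. Each round lies in $b$ dyadic subintervals of $\{1,\dots,2^{b-1}\}$, and each suffix is a disjoint union of at most $b$ of them. Weights $b/\rho^2$ give a kernel $M_\rho$ with

$$\rho(M_\rho)\le\rho,\qquad M_\rho(t,t)=b^2/\rho^2.$$

**Unbounded horizon.** For each $i\ge0$, give weight $2(i+1)$ to the dyadic subintervals of $[2^i,2^{i+1})$, and weight 2 to $[2^{i+1},\infty)$. Then $\rho(M)\le1$ and $M(t,t)=O(\log^2 2t)$. Thus (3) holds for all $t$ with an information matrix dominating $W_t^M$. This benchmark differs from $W_t$ only by polylogarithmic weights on the entries of $K$.

### 5.2 The critical variation exponent

The guarantee can also be stated without a time kernel. For a path $v_1,\dots,v_t\in\mathcal H$, put $v_0=0$ and define

$$[v]_q=\max_{0=s_0<\dots<s_l\le t}\Big(\sum_{i=1}^l\|v_{s_i}-v_{s_{i-1}}\|^q\Big)^{1/q},$$

$$\mathcal I_{q,t}(a)=\inf\Big\{\sum_{s\le t}(\phi_s^\top v_s)^2+[v]_q^2:\ Cv_s=a\text{ for }1\le s\le t\Big\}.$$

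Restricting to constant paths would give $a^\top W_ta$. A smaller $q$ penalizes movement more, and so gives a more demanding benchmark.

**Theorem 4 (Bounded variation – Sequential Design).**

*(i) Use $M_\rho$ with $\rho=2b$. Under any fully sequential design, with probability at least $1-\delta$,*

$$\mathcal I_{2,t}(\hat\psi_t-\psi)^{1/2}\le\beta_t+2b\qquad\text{for all }t\le T.$$

*(ii) Let $1\le q<2$, $\delta<1/3$ and $T=2d^2$ with $d$ large. Take $\mathcal H=\mathbb R^{1+d}$, $p=1$, Gaussian noise, and queries of norm at most $\sqrt2$. For every honest set, there are a parameter and a policy under which, with probability at least $1-3\delta$, the set contains both $\pm\frac12$ although*

$$\mathcal I_{q,T}(1)\ge\tfrac14(T/2)^{1/q-1/2}.$$

The price of adaptivity is therefore at most logarithmic relative to 2-variation, and polynomial relative to every smaller exponent.

### 5.3 Relation to design objectives

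Information gathered in short stretches of time adds up, even if the estimator is not told where those stretches are.

**Proposition 5 (Windows).** *Choose, in hindsight, $n$ disjoint intervals $B\subseteq\{1,\dots,t\}$ with $\sum_{s\in B}\|\phi_s\|^2\le\Lambda$ for each. Let $X_B$ stack the features in $B$. Then*

$$\mathcal I_{2,t}(a)\ge\frac1{(2+\Lambda)n}\sum_Ba^\top\mathcal W(I+nX_B^\top X_B)\,a.$$

For randomized policies, the information of the successive allocations adds up with almost no loss. Let $(\mathcal G_s)$ be any filtration to which $(\phi_s)$ is adapted, and define

$$\Sigma_s=\mathbb E[\phi_s\phi_s^\top\mid\mathcal G_{s-1}],\qquad \overline W_t=\frac1t\sum_{s\le t}\mathcal W(I+t\Sigma_s).$$

Each summand is the classical information matrix of the allocation used in round $s$, run with budget $t$. The allocations may change adaptively and need not be known.

**Proposition 6 (Unknown allocations).** *Suppose $\|\phi_s\|\le R$ with $R\ge1$, and let $\varepsilon\in(0,1]$. Use $M_\rho$ with $\rho=Rb\sqrt{\log(eT/\delta)}/\varepsilon$. With probability at least $1-2\delta$, for all $t\le T$, we have $\Omega_t\succeq e^{-4\varepsilon}\overline W_t$ and*

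$$\|\hat\psi_t-\psi\|_{\overline W_t}\le e^{2\varepsilon}\Big(\sqrt{p\log(1+t/p)+2\log(1/\delta)}+\rho\Big).$$

For $p=1$ and bounded $R$, this is optimal up to logarithms, already for i.i.d. queries and Gaussian noise. To see this, let $v$ attain (2) for $V=I+t\Sigma_1$ and $a=1$. The parameters $\pm v/(2\overline W_t^{1/2})$ lie in the unit ball, their targets differ by $\overline W_t^{-1/2}$, and the KL divergence between their data laws is at most $1/2$.

## 6 Applications

We compare with the projected self-normalized interval at fixed $\delta$ and $t=T$. With ridge penalty $\lambda$, its squared half-width is at least

$$\big(\lambda+\log\det(I+XX^\top/\lambda)\big)\,C(\lambda I+X^\top X)^{-1}C^\top. \tag{10}$$

### 6.1 Contamination

Let the target be the coefficient of $e_0$. In each of $n=T/2$ stages, an arbitrary policy selects an index $i\ge1$ and queries $e_i$ and then $e_0+e_i$. Proposition 5 with $\Lambda=3$ gives $\mathcal I_{2,T}(1)\ge n/10$. Our half-width is therefore $O(T^{-1/2}\log T)$, although the estimator is not given the pairing.

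Suppose no index is selected more than $\sqrt n$ times. By concavity, the log-determinant in (10) is at least $\sqrt n\log(1+\sqrt n/\lambda)$. The last factor is at least $1/(\lambda+n)$. Hence the projected interval has half-width at least a constant times $T^{-1/4}$, for every $\lambda$.

### 6.2 Gradient maps

Take the periodic Sobolev kernel $\sum_{k\in\mathbb Z}(1+|k|)^{-2\nu}e^{2\pi\mathrm ik(x-x')}$ with $\nu>3/2$, and let the target be the derivative at a point. Suppose each query has conditional density at least $c>0$. Diagonalizing in the Fourier basis gives

$$\overline W_T^{-1}\lesssim\sum_k\frac{k^2}{(1+|k|)^{2\nu}+cT}\asymp T^{-(2\nu-3)/(2\nu)}.$$

By Proposition 6, our half-width is $O(T^{-(2\nu-3)/(4\nu)}\log^{3/2}T)$. This is the optimal exponent for uniform sampling.

In contrast, inserting the standard information-gain order $(T/\lambda)^{1/(2\nu)}$ into (10) gives the guarantee $T^{-(2\nu-4)/(4\nu)}$ at $\lambda=1$. Optimizing $\lambda$ improves this only to $T^{-(2\nu-3)/(4\nu+2)}$.

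## 7 Conclusion

A dimension-free radius is attainable in the $W_t^M$-norm exactly when step functions have bounded $M$-norm, and an explicit triangular system attains it. On some designs, such as a single ordered sweep of the domain, $W_t^M$ can be much smaller than $W_t$. Intersecting our set with the projected self-normalized set, each at level $\delta/2$, retains the better guarantee on every design. We have not determined the optimal logarithmic factors in Theorem 4(i) and Proposition 6.

# Supplementary Material

## A Confidence Sets: Proofs

### A.1 The triangular matrix

The first lemma solves a positive completion problem of the kind studied by Dym and Gohberg (1981). We verify the solution (5) directly.

**Lemma 1.** *Restrict all matrices to the first $t$ rounds and let $Q=L+L^\top-\rho^{-2}\mathbf 1\mathbf 1^\top$. Then*

$$\begin{pmatrix}M&L\\L^\top&Q\end{pmatrix}\succeq0.$$

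*Proof.* Norms and inner products are those of $\mathcal H_M$. Fix $g\in\mathbb R^t$ and put

$$r=Eg,\qquad c=D^{-1}r,\qquad u=Ec=Lg,\qquad h_k=\sum_{s\le k}c_s\chi_s,$$

with $r_0=u_0=0$ and $h_0=0$. The equation $r=Dc$ reads

$$r_k=\rho^2u_k-\langle\chi_{k+1},h_k\rangle. \tag{11}$$

Let $H_k=\rho^2u_k^2-\|h_k\|^2$. By (11) and $\|\chi_k\|\le\rho$,

$$H_k-H_{k-1}=2c_kr_{k-1}+c_k^2(\rho^2-\|\chi_k\|^2)\ge2c_kr_{k-1}.$$

Summation by parts gives $g^\top u=r_tu_t-\sum_kc_kr_{k-1}\ge r_tu_t-H_t/2$. Hence

$$g^\top Qg=2g^\top u-\frac{r_t^2}{\rho^2}\ \ge\ \|h_t\|^2-\frac{(\rho^2u_t-r_t)^2}{\rho^2}=\|h_t\|^2-\frac{\langle\chi_{t+1},h_t\rangle^2}{\rho^2}\ \ge\ \|h^\perp\|^2,$$

where $h^\perp$ is the projection of $h_t$ onto the orthogonal complement of $\chi_{t+1}$.

The function $\chi_{t+1}$ vanishes on the first $t$ rounds, so $h^\perp(s)=h_t(s)=u_s$ for $s\le t$. By the reproducing property, for every $f\in\mathbb R^t$,

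$$f^\top Mf+2f^\top Lg+g^\top Qg\ \ge\ \Big\|\sum_sf_sM(s,\cdot)+h^\perp\Big\|^2\ge0.\qquad∎$$

### A.2 Proof of Theorem 2

**Information.** Repeat the rows and columns of the matrix in Lemma 1 according to $\tau$. Take its entrywise product with $\begin{pmatrix}K&K\\K&K\end{pmatrix}$, and add $\begin{pmatrix}I&I\\I&I\end{pmatrix}$. By the Schur product theorem,

$$\begin{pmatrix}I+K\circ M&I+K\circ L\\(I+K\circ L)^\top&I+K\circ Q\end{pmatrix}\succeq0,\qquad K\circ Q\succeq0.$$

Taking a Schur complement and using $(I+K\circ L)U=Z$ gives

$$U^\top(I+K\circ Q)U\succeq Z^\top(I+K\circ M)^{-1}Z. \tag{12}$$

Substituting $Z=(I+K\circ L)U$ into $G$ gives

$$G+G^\top-N=\rho^2I+U^\top(I+K\circ Q)U. \tag{13}$$

In particular $G+G^\top\succ0$, so $G$ is invertible. Expanding $(G-N)^\top N^{-1}(G-N)\succeq0$ shows that $\Omega_t\succeq G+G^\top-N$. With (12) and (13), this proves the left side of (8). It also gives

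$$\Omega_t\succeq\rho^2I+U^\top U. \tag{14}$$

For the right side of (8), let $\tilde U=\binom{\rho I}{U}$ and $\tilde Z=\binom{\rho I}{Z}$. Then $G=\tilde U^\top\tilde Z$ and $N\succeq\tilde U^\top\tilde U$. Therefore

$$\Omega_t\preceq\tilde Z^\top\tilde U(\tilde U^\top\tilde U)^{-1}\tilde U^\top\tilde Z\preceq\tilde Z^\top\tilde Z.$$

**Coverage.** From the model,

$$G(\hat\psi_t-\psi)=U^\top\epsilon+(U^\top J\eta-\rho^2\psi),$$

and $\|\hat\psi_t-\psi\|_{\Omega_t}$ is the $N^{-1}$-norm of this vector. For every $a\in\mathbb R^p$, Cauchy–Schwarz and $\|\psi\|^2+\|\eta\|^2\le1$ give

$$|a^\top(U^\top J\eta-\rho^2\psi)|^2\le a^\top U^\top KUa+\rho^4\|a\|^2\le\rho^2a^\top Na.$$

So the bias has $N^{-1}$-norm at most $\rho$.

Row $i$ of $U$ is $\mathcal F_{i-1}$-measurable and does not change with $t$. For such weights, Theorem 1 of Abbasi-Yadkori et al. (2011) states that with probability at least $1-\delta$, at all times,

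$$\|U^\top\epsilon\|^2_{(\rho^2I+U^\top U)^{-1}}\le\log\det(I+U^\top U/\rho^2)+2\log(1/\delta).$$

The left side dominates $\|U^\top\epsilon\|_{N^{-1}}^2$, and the right side is at most $\beta_t^2$ by (14). The triangle inequality gives (9). ∎

### A.3 Two indistinguishable experiments

Let $\mathcal H=\mathbb R^{1+d}$ have basis $e_0,\dots,e_d$, and let $C=e_0^\top$. Fix $\Delta\in(0,\frac12]$ and $A>0$, and put $\omega^2=(1-2\Delta^2)/d$. For a sign $\varsigma$, draw $\theta=(\varsigma\Delta,\eta)$ with $\eta\sim\mathcal N(0,\omega^2I)$. The noise is standard Gaussian.

For each $i$, query $Ae_i$ a total of $k_0\ge0$ times, and let $\hat\eta_i$ be the posterior mean of $\eta_i$ given these responses. Afterwards, query

$$A(e_i+g_ie_0),\qquad g_i=-\varsigma(\eta_i-\hat\eta_i)/\Delta,$$

a prescribed number of times. Different coordinates may be interleaved in any fixed order. For each fixed $\theta$, this is a deterministic adaptive policy.

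**Lemma 2.** *Averaged over $\eta$, the law of the queries and responses does not depend on $\varsigma$. The $g_i$ are independent centered Gaussians with variance $\omega^2/(\Delta^2(1+k_0A^2\omega^2))$.*

*Let $\mathcal E$ be an event determined by $g$ whose probability tends to one as $d\to\infty$. For large $d$ and every honest set, there is $\|\theta\|\le1$ such that, under $\theta$ and its policy, with probability at least $1-3\delta$ the event $\mathcal E$ holds and the set contains both $\pm\Delta$.*

*Proof.* By Gaussian conditioning, $\eta-\hat\eta$ is independent of the responses to the queries $Ae_i$. It is centered, with covariance $\omega^2(1+k_0A^2\omega^2)^{-1}I$. The joint law of those responses and $g$ is therefore the same for both signs. Each remaining response equals $A(\eta_i+\varsigma\Delta g_i)=A\hat\eta_i$ plus fresh noise. This proves the first claim.

Since $\|\theta\|^2\to1-\Delta^2$ in probability, an honest set contains $\varsigma\Delta$ with probability at least $1-\delta-o(1)$. This holds for both signs under one common law. So with probability at least $1-2\delta-o(1)$, the set contains both points, $\mathcal E$ holds, and $\|\theta\|\le1$. Averaging over $\theta$ gives the second claim. ∎

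### A.4 Proof of Theorem 3

Choose $k$ with $\|\chi_k\|_{\mathcal H_M}>r$. As $A$ increases, $\chi_k^\top(M+A^{-2}I)^{-1}\chi_k$ increases continuously from 0 to $\|\chi_k\|^2_{\mathcal H_M}$. Fix $A$ at which it equals $r^2$.

Use the construction of Section A.3 with $\Delta=1/r$ and $k_0=k-1$, querying each coordinate once per round. Then $K\circ M=A^2M\otimes I_d$ and $Z=A\chi_k\otimes g$, so

$$W_n^M=1+r^2\|g\|^2.$$

As $d\to\infty$, we have $\|g\|^2\to r^2-2$ in probability, and hence $W_n^M\to(r^2-1)^2$. Apply Lemma 2 with $\mathcal E=\{(r^2-r)^2\le W_n^M\le r^4\}$. On this event, $\Delta\sqrt{W_n^M}\ge r-1$. ∎

## B Geometry: Proofs

### B.1 Proof of Theorem 4

**(i)** Let $F$ attain the minimum in (4). The dyadic weights equal $1/(4b)$, so we can write

$$F(s)=(4b)^{-1/2}\sum_{B\ni s}f_B,\qquad \sum_B\|f_B\|^2=\|F\|^2.$$

Fix $0=s_0<\dots<s_l$. Each increment of $F$ involves at most $2b$ vectors $f_B$. Each $f_B$ appears in at most two increments, since the sequence enters and leaves $B$ at most once. By Cauchy–Schwarz, $[F]_2^2\le\|F\|^2$.

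The path $v_s=C^\top a-F(s)$ has $Cv_s=a$ and $[v]_2^2=\|a\|^2+[F]_2^2$. Hence

$$\mathcal I_{2,t}(a)\le a^\top W_t^Ma\le a^\top\Omega_ta,$$

and Theorem 2 applies.

**(ii)** Use Section A.3 with $\Delta=\frac12$, $A=1$ and $k_0=d$. For $i=1,\dots,d$ in turn, query $e_i$ for $d$ rounds and then $e_i+g_ie_0$ for $d$ rounds. Here $g_i\sim\mathcal N(0,4/(3d))$, so $\|g\|_1/\sqrt d\to\sqrt{8/(3\pi)}>\sqrt3/2$. The event

$$\mathcal E=\{\|g\|_\infty\le1,\ \|g\|_1\ge\sqrt{3d}/2\}$$

therefore has probability tending to one. Clipping $g_i$ to $[-1,1]$ enforces the norm bound and leaves the data unchanged on $\mathcal E$. So the conclusion of Lemma 2 also holds for the clipped policies.

Take any path with $Cv_s=1$, and let $\mathcal L_i$ be the sum of $(\phi_s^\top v_s)^2$ over the $2d$ rounds of coordinate $i$. There are rounds $s<s'$, one in each half, with

$$|v_{s,i}|+|v_{s',i}+g_i|\le\sqrt{2\mathcal L_i/d}.$$

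Thus $|g_i|\le\|v_{s'}-v_s\|+\sqrt{2\mathcal L_i/d}$. These pairs of rounds lie in disjoint intervals, so

$$\|g\|_q\le[v]_q+\sum_i\sqrt{2\mathcal L_i/d}\le[v]_q+\Big(2\sum_i\mathcal L_i\Big)^{1/2}.$$

Cauchy–Schwarz gives $\mathcal I_{q,T}(1)\ge\|g\|_q^2/3$. On $\mathcal E$, the inequality $\|g\|_q\ge d^{1/q-1}\|g\|_1$ shows that this is at least $d^{2/q-1}/4$. ∎

### B.2 Proof of Proposition 5

Take a feasible path $v$. Let $v_B$ be its value at the first round of $B$, and let $o_B=\max_{s\in B}\|v_s-v_B\|$. Then $\sum_Bo_B^2\le[v]_2^2$ and $\|v_B\|\le[v]_2$. The triangle and Cauchy–Schwarz inequalities give

$$\|X_Bv_B\|^2\le(1+\Lambda)\Big(\sum_{s\in B}(\phi_s^\top v_s)^2+o_B^2\Big).$$

By (2),

$$\frac1n\sum_Ba^\top\mathcal W(I+nX_B^\top X_B)a\le\sum_B\Big(\frac{\|v_B\|^2}n+\|X_Bv_B\|^2\Big)\le(2+\Lambda)\Big(\sum_s(\phi_s^\top v_s)^2+[v]_2^2\Big).$$

Take the infimum over $v$. ∎

### B.3 Proof of Proposition 6

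Write $M=M_\rho$ and

$$\ell=\log(eT/\delta),\qquad \mu=b^2/\rho^2,\qquad \alpha=\mu R^2=\varepsilon^2/\ell,\qquad P_t=W_t^M+(\rho^2-1)I.$$

Let $\tilde J$ stack the features $\tilde j_s=M(s,\cdot)\otimes j_s$, whose Gram matrix is $K\circ M$. The minimizer in (4) is $F_ta$, where $F_t=\tilde J^\top(I+K\circ M)^{-1}Z$ and $F_0=0$. By (4), $\rho^2I+F_t^\top F_t\preceq P_t$.

Define $V_ta=C^\top a-(F_{t-1}a)(t)$. This operator is $\mathcal G_{t-1}$-measurable and satisfies $CV_t=I$. Since $M(t,t)=\mu\ge\rho^{-2}$,

$$V_t^\top V_t\preceq I+\mu F_{t-1}^\top F_{t-1}\preceq\mu P_{t-1}. \tag{15}$$

Block inversion of $I+K\circ M$ along its last row gives

$$P_t=P_{t-1}+\xi_t\xi_t^\top,\qquad \xi_t=\frac{z_t-F_{t-1}^\top\tilde j_t}{\sqrt{1+h_t}}=\frac{V_t^\top\phi_t}{\sqrt{1+h_t}}.$$

Here $1+h_t$ is the Schur complement, and $0\le h_t\le\|\tilde j_t\|^2\le\alpha$. By (15), $\xi_t^\top P_{t-1}^{-1}\xi_t\le\alpha$.

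Let $A_t=\sum_{s\le t}\mathbb E[\xi_s\xi_s^\top\mid\mathcal G_{s-1}]$. Equations (2) and (15) give

$$\overline W_t\preceq\frac1t\sum_{s\le t}V_s^\top V_s+\sum_{s\le t}V_s^\top\Sigma_sV_s\preceq\mu P_t+(1+\alpha)A_t.$$

Lemma 3 below, with $m=\ell/\varepsilon$, gives $A_t\preceq e^{2\varepsilon}P_t$ for all $t\le T$ with probability at least $1-\delta$. Since $\mu\le\alpha\le\varepsilon$,

$$\overline W_t\preceq(\varepsilon+e^{3\varepsilon})P_t\preceq e^{4\varepsilon}\Omega_t.$$

Combine this with (9) by a union bound, and use $\rho\ge R$ to bound $\beta_t$. ∎

## C Matrix Algebra Results

Goranci et al. (2026) prove a matrix Freedman inequality with a changing normalization. We need a one-sided bound of this type, and give a direct proof.

**Lemma 3.** *Let $\xi_t\in\mathbb R^p$ be adapted to $(\mathcal G_t)$, let $P_0\succ0$ be deterministic, and let $P_t=P_{t-1}+\xi_t\xi_t^\top$. Suppose $\xi_t^\top P_{t-1}^{-1}\xi_t\le\alpha$, and put $A_t=\sum_{s\le t}\mathbb E[\xi_s\xi_s^\top\mid\mathcal G_{s-1}]$. For any $m>1$, with probability at least $1-\delta$,*

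$$A_t\preceq(1+m\alpha)(T/\delta)^{1/m}P_t\qquad\text{for all }t\le T.$$

*Proof.* Let $\Psi_t=\operatorname{tr}(P_t^{-1/2}A_tP_t^{-1/2})^m$ and $c=m/(1+m\alpha)$. Fix $t$ and write

$$\zeta=P_{t-1}^{-1/2}\xi_t,\qquad Y=\mathbb E[\zeta\zeta^\top\mid\mathcal G_{t-1}],\qquad \Gamma=P_{t-1}^{-1/2}A_tP_{t-1}^{-1/2}.$$

Then $\Gamma$ is $\mathcal G_{t-1}$-measurable and $\operatorname{tr}Y\le\alpha$.

The inequality of Lieb and Thirring (1976) states that $\operatorname{tr}(H^{1/2}\Gamma H^{1/2})^m\le\operatorname{tr}(H^m\Gamma^m)$ for $H,\Gamma\succeq0$. Apply it with $H=(I+\zeta\zeta^\top)^{-1}$. Since $(1+x)^{-m}\le(1+mx)^{-1}\le1-cx$ on $[0,\alpha]$, we get

$$\Psi_t\le\operatorname{tr}\Gamma^m-c\,\zeta^\top\Gamma^m\zeta.$$

Convexity of the trace power gives

$$\Psi_{t-1}=\operatorname{tr}(\Gamma-Y)^m\ge\operatorname{tr}\Gamma^m-m\operatorname{tr}(\Gamma^{m-1}Y).$$

Therefore

$$\mathbb E[\Psi_t\mid\mathcal G_{t-1}]-\Psi_{t-1}\le\operatorname{tr}\big(Y(m\Gamma^{m-1}-c\Gamma^m)\big)\le\alpha\Big(\frac{m-1}c\Big)^{m-1}\le(1+m\alpha)^m.$$

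The middle step maximizes $mx^{m-1}-cx^m$ over $x\ge0$.

It follows that $\Psi_t+(T-t)(1+m\alpha)^m$ is a nonnegative supermartingale for $t\le T$. By Ville's inequality, $\max_{t\le T}\Psi_t\le T(1+m\alpha)^m/\delta$ with probability at least $1-\delta$. Taking $m$-th roots proves the claim. ∎
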